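# Brownian Fleming–Viot Particle Systems Can Die Out in Lipschitz Domains of Dimension Three or More

Claude

*Autonomous unpublished manuscript*

**Summary.** The Fleming–Viot system keeps $N$ Brownian particles inside a domain by restarting each particle that hits the boundary from the position of another one. It dies out if infinitely many restarts occur in finite time. This is known to be impossible in a bounded Lipschitz domain with a small enough Lipschitz constant, and it has been asked whether the restriction on the constant can be removed. The answer is shown to be negative for $N\ge3$ and dimension $d\ge3$. Given $d\ge 3$ and $N_0\ge3$, a Lipschitz epigraph is constructed in which every system of $3\le N\le N_0$ particles dies out almost surely. In a bounded star-shaped Lipschitz subdomain, the same systems die out before any given time with positive probability. The proof combines an explicit formula for the velocity of the system under a periodic killing rate, the approximation of soft killing by thin needles, and a recovery estimate valid from arbitrary configurations.

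## 1 Introduction

Let $W$ be a Brownian motion in $\mathbb R^d$, with exit time $\tau$ from a domain $D$. The flows
$$\langle\gamma_t,\phi\rangle=\mathbb E[\phi(W_t)\,1_{\{t<\tau\}}]\qquad\text{and}\qquad \mu_t=\frac{\gamma_t}{\langle\gamma_t,1\rangle}$$
are the basic continuous-time example of a Feynman–Kac model whose selection functions can vanish. In discrete time, LeGland and Oudjane [9] keep the particle approximation of such a model alive by simulating until a prescribed number of successes is obtained, at a random but finite cost. In continuous time, replacing each failure as it occurs leads to the Fleming–Viot system of Burdzy, Hołyst and March [5]. The cost is then the number of replacements, and the system dies out at the time $\zeta$ when this number becomes infinite. The following is known.

- It was claimed in [5] that $\zeta=\infty$ in every domain, but the proof has an irreparable error [2].
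- It is true that $\zeta=\infty$ under an interior ball condition [12], and in bounded Lipschitz domains with a small Lipschitz constant [2].
- With two particles, $\zeta=\infty$ in every bounded domain [8].
- Diffusions with a singular drift can die out [3].
- Lin and Lu [10] recently constructed, for each $N\ge3$, a bounded connected open subset of $\mathbb R^3$ in which $N$ Brownian particles can die out. Their theorem asserts no regularity of the boundary.

The case of general Lipschitz domains lies between these results, and is recorded as open by Burdzy and Engländer [4]. The main contribution of this work is to settle it, in the negative, for $d\ge3$ and $N\ge3$.

Two difficulties are specific to this case. First, a Lipschitz domain is locally an epigraph. Its horizontal sections shrink with depth, so a medium that pushes the system towards the boundary cannot be repeated periodically in the vertical direction. The medium used here pushes *sideways*. It holds the system near a line along which the killing rate hardly depends on the height, so that the height is almost a martingale and reaches the bottom. Second, the geometry cannot become finer and finer relative to the scale. Accidents then have a fixed probability at each scale, and the system must be shown to recover from any of them.

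The ideas that three particles can carry a current which two cannot, and that a periodic medium can be used to obtain extinction, appear in [10, 11]. The approximation of soft killing by small obstacles is classical [1, 7, 15], and so is the method of corrected test functions [14]. The versions needed here are proved below.

The particle system is defined in Section 2. The main results, Theorems 3 and 4, are stated in Section 3 and reduced to an estimate at a single scale, Proposition 1. Two homogenization theorems are stated in Section 4, and the domain is constructed in Section 5. Sections 6 and 7 contain the proof of Proposition 1. The homogenization theorems are proved in Appendices A and B.

## 2 Fleming–Viot Particle System

Brownian motion has generator $\Delta$ throughout, which only changes the unit of time, and $n=N-1$. Particle $i$ is given its own Brownian motion $W^i$ and its own sequence of labels, uniform among the $j\ne i$, all these variables being independent. It follows the increments of $W^i$. Whenever it hits $\partial D$, it jumps to the position of the particle named by its next label.

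Exit times have no atoms, so the jumps occur one at a time, at instants $0=T_0<T_1<T_2<\cdots$. The extinction time is $\zeta=\lim T_k$. If $K_t$ is the number of jumps up to time $t$, the usual estimate of $\langle\gamma_t,1\rangle$ is $(1-1/N)^{K_t}$, and it vanishes for $t\ge\zeta$.

*Example 1 (Binary selection).* Fix a time step $\varsigma$. At each generation, every particle tries a Brownian path of duration $\varsigma$, which is accepted if it stays in $D$. A rejected particle tries again, from the position that a uniformly chosen other particle had at the beginning of the step, until it is accepted. As in [9], each generation ends with exactly $N$ successes after finitely many trials. The difference is that the first trial of each particle starts from its own position. A related scheme is studied in [13].

The two results below are recalled for comparison only.

**Theorem 1 (Bieniek, Burdzy and Finch [2]).** *There are constants $c(N,d)>0$, increasing to $(d-1)^{-1/2}$ as $N\uparrow\infty$, such that $\zeta=\infty$ a.s. in every bounded Lipschitz domain with Lipschitz constant less than $c(N,d)$.*

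**Theorem 2 (Kwaśnicki [8]).** *If $N=2$, then $\zeta=\infty$ a.s. in every bounded domain.*

Two more definitions are needed. The *soft* system with bounded killing rate $V$ has generator
$$\mathcal L=\sum_i\Delta_i+\frac1n\sum_{i\ne j}V(p_i)\,(R_{ij}-I),$$
where $R_{ij}$ replaces the $i$-th argument of a function by the $j$-th.

The *reach* of a system over a time interval is the supremum, over that interval, of the distance from a particle to the set of positions occupied at its beginning. A jump creates no new position. Hence the reach is at most the sum, over the intervals between jumps, of the largest oscillation of the $W^i$. By the Burkholder–Davis–Gundy inequality, for any stopping time $\sigma\le\zeta$,
$$\mathbb E[\text{reach over }[0,\sigma)]\le C\,\mathbb E\sum_{k\ge0}\sqrt{T_{k+1}\wedge\sigma-T_k\wedge\sigma}.\tag{1}$$

## 3 Extinction in a Lipschitz Domain

Points are written $p=(x,y,z)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. The coordinate $z$ is called the height, and $e_z$ is the vertical unit vector.

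**Theorem 3.** *Let $d\ge3$ and $N_0\ge3$. There is a Lipschitz function $f\ge0$ on $\mathbb R^{d-1}$, with $f(8x,8y)=8f(x,y)$, such that the following holds in $D=\{z>f(x,y)\}$. For every $3\le N\le N_0$ and every initial configuration, almost surely $\zeta<\infty$ and the trajectories are bounded on $[0,\zeta)$.*

**Theorem 4.** *Let $d\ge3$ and $N_0\ge3$. There is a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, star-shaped with respect to a ball, in which*
$$\mathbb P[\zeta<t]>0$$
*for every $3\le N\le N_0$, every initial configuration and every $t>0$.*

*Remark 1.* The restriction on the Lipschitz constant in Theorem 1 therefore cannot be removed when $d\ge3$ and $N\ge3$. By Theorem 2, the condition $N\ge3$ in Theorem 4 is sharp. The domains depend on $N_0$, and no explicit bound on their Lipschitz constant is obtained. Planar Lipschitz domains, convex domains and polyhedra are not covered.

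*Example 2 (Binary selection).* Run the algorithm of Example 1 in $\Omega$, from configurations that converge in $\Omega^N$ as $\varsigma\downarrow0$. The $N$ first exit times converge a.s., because a Brownian path enters the exterior of a Lipschitz domain immediately after hitting its boundary. Their limits are distinct. So, with probability tending to one, the first generation with a rejection has only one rejection. The time and configuration at its end converge in law to those of the first jump. Iterating, the number $K^\varsigma_t$ of rejections before time $t$ satisfies
$$\liminf_{\varsigma\downarrow0}\mathbb P[K_t^\varsigma\ge k]\ge\mathbb P[T_k<t]\ge\mathbb P[\zeta<t]>0\qquad\text{for every }k.$$
The algorithm stays alive for each $\varsigma$, but its number of extra trials is not tight.

Both theorems follow from the next estimate, which is proved in Section 7.

**Proposition 1.** *Let $d\ge3$ and $N_0\ge3$. There are a Lipschitz function $f\ge0$, with $f(8x,8y)=8f(x,y)$, and a constant $B<\infty$ with the following property. Start $3\le N\le N_0$ particles anywhere in $D=\{z>f\}$ at heights at most $1/8$. With probability at least $2/3$, the system dies out or has all its heights at most $1/64$, before any height equals $1$ and before the time or the reach equals $B$.*

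*Proof of Theorem 3.* Choose an integer $l_0$ such that all initial heights are at most $8^{l_0-1}$. Stage $j$ is the experiment of Proposition 1, dilated by $8^{l_j}$ in space and $64^{l_j}$ in time. It ends at the first of the events listed there. Set $l_{j+1}=l_j-1$ if it succeeds or if the system is already dead, and $l_{j+1}=l_j+1$ otherwise.

The largest height has no upward jumps, so each stage starts with heights at most $8^{l_j-1}$. By the strong law for bounded martingale differences, $\limsup l_j/j\le-1/3$ a.s. The total duration is therefore at most $B\sum64^{l_j}<\infty$, and the total reach is at most $B\sum8^{l_j}<\infty$.

If the system survives every stage, all heights tend to zero as the stages accumulate. This cannot happen before $\zeta$, since until then at most one particle at a time approaches $\partial D$. Hence $\zeta$ is at most the total duration. □

*Proof of Theorem 4.* Let $L\ge1$ be a Lipschitz constant of $f$. Set $\mathcal C=\{|(x,y)|<1,\ |z|<4L\}$ and $\Omega=D\cap\mathcal C$. Consider the segment from $p\in\Omega$ to a point of $\mathcal C$ above height $3L$. At fraction $a$ of this segment, the height exceeds
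$$(1-a)f(x,y)+3La\ge f(x,y)+2La,$$
whereas $f$ is at most $f(x,y)+2La$. So $\Omega$ is star-shaped with respect to a ball, and is therefore a Lipschitz domain.

Let $\nu$ be the uniform law on a closed ball in $D^N$. By Theorem 3 and scaling, there is a dilated copy $\nu'$ of $\nu$, compactly supported in $\Omega^N$, from which the system dies out before time $t/2$ without leaving $\mathcal C$, with probability at least $1/2$. The Dirichlet heat kernel of $\Omega$ is positive and continuous. Hence, from any initial configuration, the law at time $t/2$ on the event that no jump has occurred dominates a positive multiple of $\nu'$. □

## 4 Two Homogenization Theorems

The first theorem concerns particles on a line with a weak periodic killing rate. It gives their velocity $v$ and the corresponding correctors.

**Theorem 5.** *Let $N\ge3$. Let $r(\phi)=\sum_q\hat r_qe^{\mathrm iq\phi}$ be real, with frequencies in $\{0,\pm8^k,\pm2\cdot8^k:k=0,1,2\}$ and with $\sum|\hat r_q|\le R$. On $\mathbb R^N$, set*
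$$J=\sum_{i\ne j}r(\phi_i)(R_{ij}-I).$$
*There are $\varepsilon_0$ and $C$, depending only on $N$ and $R$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. There are a constant $v$ and real functions $\pi_1,\dots,\pi_N,\chi$, periodic in each variable, with $\sum\pi_i=1$ and*
$$(\Delta+\varepsilon J)\Big(\sum_i\pi_i\,\phi_i+\chi\Big)=v,\qquad(\Delta+\varepsilon J)\Big(\sum_i\pi_i\,z_i\Big)=0.\tag{2}$$
*Here $z_i$ is an extra variable, copied together with $\phi_i$. The functions $\pi_i-1/N$ and $\chi$, and their first two derivatives with respect to the coefficients of $r$, have $C^2$ norm at most $C\varepsilon$. Moreover*
$$\Big|\,v-\frac9{50}(N-1)(N-2)\,\varepsilon^4\,\hat r_0\sum_{k=0}^28^{-7k}\,\mathrm{Im}\big(\hat r_{-8^k}^{\,2}\,\hat r_{2\cdot8^k}\big)\Big|\le C\varepsilon^5.\tag{3}$$

The proof is given in Appendix A. The factor $N-2$ is consistent with Theorem 2.

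The second theorem produces a soft killing rate from vertical needles. Fix a smooth nonincreasing function $\Gamma$ on $(0,\infty)$, equal to $\frac1{2\pi}\log\frac1\rho$ for $\rho\le1/4$ and to $0$ for $\rho\ge1/3$. On $\mathbb R^2\setminus\{0\}$, the Laplacian of $\Gamma(|\cdot|)$ is bounded and has integral $1$. For $h$ the inverse of an integer, set $\rho_h=\exp(-2\pi h^{-4})$. Let $\Gamma_h$ be $\Gamma$ continued on $[0,\rho_h]$ by its tangent line.

In the plane of $\xi=(x,y_1)$, tile $\{1\le|x|\le8\}$ by squares of side $h$. Dilate this tiling by all powers of $8$, to obtain a tiling of $\{x\ne0\}$. On a square with centre $\xi_0$ and side $\ell$, set
$$H_h=\ell^2\,\Gamma_h(|\xi-\xi_0|/\ell),$$
and set $H_h=0$ on $\{x=0\}$. Then $h|x|/8\le\ell\le h|x|$. The function $H_h$ is bounded and Lipschitz on $\{|x|\le8\}$, satisfies $H_h(8\xi)=64H_h(\xi)$, and
$$\text{the area of }\{H_h>h\}\text{ in any bounded set tends to }0\text{ as }h\downarrow0.\tag{4}$$
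Furthermore
$$\Delta H_h=\theta_h-\nu_h.\tag{5}$$
Here $\theta_h$ is bounded uniformly in $h$ and has mean $1$ on each square. The function $\nu_h\ge0$ is supported on the *caps* $\{|\xi-\xi_0|\le\ell\rho_h\}$.

Itô's formula applies to $H_h$. Indeed, the contribution of each square is Lipschitz, and is locally $C^{1,1}$ away from the centre, which is polar. The contributions can be summed, by monotone convergence for the terms $\nu_h$.

**Theorem 6.** *Let $V$ be continuous on $\mathbb R^d$ and bounded between two positive constants. Set $\tilde D_h=\{VH_h<1\}$, where $H_h$ may be translated in $y$ by any amount depending on $h$. Let $h\downarrow0$.*

*(i) If $p_h\to p$ and $H_h(p_h)\to0$, then Brownian motion from $p_h$ and its exit time from $\tilde D_h$ converge jointly in law to Brownian motion from $p$ and its killing time at rate $V$.*

*(ii) Suppose that each of $N$ initial positions is as in (i). For every $k$, the Brownian pieces, jump times and labels of the system in $\tilde D_h$, up to its $k$-th jump, converge jointly in law to those of the soft system with rate $V$.*

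The proof is given in Appendix B.

## 5 Construction of the Domain

Fix four smooth functions:

- $\alpha$ is positive and even, equals $s^{-2}$ for $|s|\ge1/2$, and $s^2\alpha(s)$ is nondecreasing for $s\ge0$;
- $\beta$ equals $1$ on $(-\infty,2]$ and $-1$ on $[3,\infty)$;
- $\psi\ge0$ is supported in $(1/4,4)$, and $\sum_{k\in\mathbb Z}\psi(8^kz)=1$ for $z>0$;
- $\varphi$ is nondecreasing, with $\varphi(t)=t$ for $t\le1/2$ and $\varphi(t)=1$ for $t\ge2$.

Five parameters are chosen below, in this order: $\eta$ small, $\varepsilon$ small, $A$ large, $\omega$ large and $h$ small. Each only has to be small or large enough given the previous ones. It is therefore enough to consider a single value $N\ge3$.

For $z>0$, set $s=\eta x/z$ and
$$w_p(\phi)=\sum_{k\in\mathbb Z}\psi(8^kz)\big[\cos(8^k\phi)-\beta(s)\sin(2\cdot8^k\phi)\big],$$
$$r_p(\phi)=\frac{\alpha(s)+\eta\,(c_0+w_p(\phi))}{z^2},\qquad V(p)=\varepsilon\omega^2\,r_p(\omega x).$$
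Both $w_p$ and $z\partial_zw_p$ are bounded by absolute constants. Fix $c_0$ so large that $c_0+w_p\ge1$ and $2(c_0+w_p)-z\partial_zw_p\ge1$. Since $2\alpha+s\alpha'\ge0$, it follows that
$$V>0,\qquad\partial_zV<0,\qquad V(8p)=V(p)/64.$$
The domain is
$$D=\{z>0,\ u>0\},\qquad\text{where}\quad u=\Phi-H_h\quad\text{and}\quad\Phi=\frac{\varphi(\omega(5-|s|))}{V}.\tag{6}$$
It is the wedge $\{|s|<5\}$ from which vertical needles have been removed.

**Lemma 1.** *$D$ is the epigraph of a Lipschitz function $f\ge0$ with $f(8x,8y)=8f(x,y)$.*

*Proof.* Let $x\ne0$. Then $\Phi\le0$ for $z\le\eta|x|/5$. On $z\ge\eta|x|/5$, the function $\Phi$ increases from $0$ to $\infty$, with $\partial_z\Phi>0$. So $D=\{z>f\}$, where $f$ solves $\Phi(x,f)=H_h$ for $x\ne0$, and $f(0,y)=0$.

The inverse of $\Phi$ in $z$ is smooth on compact subsets of $\{x\neq0\}\times[0,\infty)$. Hence $f$ is bounded and Lipschitz on $\{1\le|x|\le8\}$. Both $\Phi$ and $H_h$ are multiplied by $64$ under dilation by $8$. This gives the scaling relation, and the same Lipschitz constant on every dilated strip. Finally, $f$ is continuous at $x=0$ because $f\le C|x|$. □

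The estimates are made in the sets
$$Q=\{1/128\le z\le1,\ |s|\le5\},\qquad O=\{1/128<z<1,\ \omega(5-|s|)>2\}.$$
The set $Q$ is convex, and $\Phi=1/V$ on $O$. For $q\in Q$, only $k=0,1,2$ contribute to $r_q$. The function $r_q$ is bounded below by a positive absolute constant. Its Fourier coefficients and their first two derivatives in $q$ are bounded by an absolute constant. Since $\alpha(s)/z^2=(\eta x)^{-2}$ for $s\ge1/2$, it also holds that
$$|\nabla_qr_q|\le C\eta\qquad\text{on }Q\cap\{s\ge1/2\}.\tag{7}$$

Apply Theorem 5 to $r_q$, with $\varepsilon/n$ in place of $\varepsilon$. Write $v(q)$, $\pi_{q,i}$ and $\chi_q$ for the result. The $k$-th imaginary part in (3) equals $\eta^3\beta(s)\psi(8^kz)^3/(8z^6)$. So, for $\varepsilon$ small given $\eta$, there is $v_0>0$ independent of $\omega$ such that on $Q$
$$v\ge v_0\ \text{ if }s\le2,\qquad v\le-v_0\ \text{ if }s\ge3.\tag{8}$$

## 6 Descent under Soft Killing

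In this section, and whenever Theorem 6 is used, $V$ is modified outside $Q$ so as to be continuous, independent of $y$, and bounded between two positive constants. Then $\tilde D_h\cap O=D\cap O$.

A configuration is called *ready* if its diameter is at most $1/\omega$, and every particle satisfies
$$1/110\le z\le1/7\qquad\text{and}\qquad\omega(5-|s|)\ge A.$$

**Proposition 2.** *Let $T=100N$. Choose $\eta$ small, then $\varepsilon$ small, then $A$ large, then $\omega$ large. From any ready configuration, with probability at least $3/4$, the soft system has all its heights below $1/64$ at some time $t\le T$, and no particle has left $O$ by then.*

*Proof.* Constants $c,C$ depend only on $d$ and $N$. Constants $c',C'$ may also depend on $\eta$ and $\varepsilon$. Let $\bar p=(\bar x,\bar y,\bar z)$ be the barycentre and $\delta$ the diameter of the configuration. Set $\bar s=\eta\bar x/\bar z$ and $\Theta=1+\varepsilon\omega^2\delta^2$. Let $\sigma$ be the first time $t$ at which one of the following holds:

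- (a) $\bar z\le1/80$;
- (b) $\bar z\ge7/8$;
- (c) $t=T$;
- (d) $\delta\ge\omega^{-1/2}$, or some particle has $\omega(5-|s|)\le2$, or both $t\ge\omega^{-1/2}$ and $\bar s\le1$.

All processes are stopped at $\sigma$. A jump does not increase $\delta$ and moves $\bar p$ by at most $\delta$, so the heights stay in $(1/128,1)$. It suffices to show that (b), (c) and (d) have total probability at most $1/4$.

▶ *The diameter.* For $k=2$ or $6$, let $S_k=\sum_{i,j}|p_i-p_j|^k$. By symmetry,
$$\sum_{i\ne j}(R_{ij}-I)S_k=-2S_k,$$
and also $|R_{ij}S_k-S_k|\le S_k$. The rates $V(p_i)$ agree up to a factor $1+O(\eta+\delta)$. Hence, for $\eta$ small,
$$\mathcal LS_k\le C\delta^{k-2}-c\,\varepsilon\omega^2S_k .$$
The case $k=2$ gives
$$\mathbb E\int_0^\sigma\Theta\,dt\le CT.\tag{9}$$
The case $k=6$ gives $\mathcal L(\omega^6S_6)\le\omega^2(C'-c'\omega^6S_6)$. Together with the maximal inequality for positive supermartingales, this yields, for all $t$ and $R$,
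$$\mathbb E[(\omega\delta_t)^6;\,t<\sigma]\le C',\qquad\mathbb P\Big[t<\sigma,\ \sup_{[t,\,t+\omega^{-2}]}\omega\delta\ge R\Big]\le\frac{C'}{R^6}.\tag{10}$$
In particular, $\mathbb P[\delta_\sigma\ge\omega^{-1/2}]\le C'/\omega$.

▶ *Corrected coordinates.* For $q\in Q$ and $\mathbf x=(x_1,\dots,x_N)$, set
$$X^q=\sum_i\pi_{q,i}(\omega\mathbf x)\,x_i+\frac1\omega\chi_q(\omega\mathbf x),\qquad Z^q=\sum_i\pi_{q,i}(\omega\mathbf x)\,z_i.$$
Let $\mathcal L^q$ be the generator with rates $\varepsilon\omega^2r_q(\omega x_i)$. By (2), $\mathcal L^qX^q=\omega v(q)$ and $\mathcal L^qZ^q=0$.

Since $\sum_i\pi_{q,i}=1$, the differences $X^q-\bar x$ and $Z^q-\bar z$, and their first two derivatives in $q$, are at most $C\varepsilon(\delta+1/\omega)$. The gradients of all these functions in the particle positions are at most $C\varepsilon(1+\omega\delta)$. A jump changes $X^q$ and $Z^q$ by at most $C\delta$.

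Set $\hat X=X^{\bar p}$ and $\hat Z=Z^{\bar p}$. Passing from $\mathcal L^q$ to $\mathcal L$, and from a fixed $q$ to $q=\bar p$, creates three errors.

- The Laplacians also act on $q$, which costs $C\varepsilon(1+\omega\delta)$.
- The jumps move $q$, which costs $C\varepsilon^2\omega^2\delta(\delta+1/\omega)$.
- The rates differ, which costs $C\varepsilon\omega^2\delta\max_i\|r_{p_i}-r_{\bar p}\|_\infty$.

The first two are at most $C\sqrt\varepsilon\,\Theta$. Using (7) for the third gives
$$|\mathcal L\hat X-\omega v(\bar p)|\le C\Theta,\qquad|\mathcal L\hat Z|\le C\big(\eta+\sqrt\varepsilon+1_{\{\bar s\le1\}}\big)\Theta.\tag{11}$$
The martingale parts of $\hat X$ and $\hat Z$ have jumps at most $C\delta$, and their brackets grow at rate at most $C\Theta$. The bracket of $\hat Z$ grows at rate at least $1/N$, because $\sum_i\partial_{z_i}\hat Z=1+o(1)$ as $\omega\uparrow\infty$.

▶ *Horizontal motion.* Set
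$$M_t=\Big(\bar x_t-\bar x_0-\omega\int_0^{t\wedge\sigma}v(\bar p)\,dt',\ \ \bar z_t-\bar z_0\Big),$$
and define $\hat M$ in the same way from $\hat X$ and $\hat Z$. Then $|M_t-\hat M_t|\le C(\delta_t+1/\omega)$. By (10), (11) and the Burkholder–Rosenthal inequality,
$$\mathbb E\sup_{[0,t]}|\hat M|^2\le C't,\qquad\mathbb E\sup_{[t,\,t+1/\omega]}|\hat M-\hat M_t|^4\le C'\omega^{-2}.\tag{12}$$
Let $\lambda=\min(\eta v_0/12,10^{-4})$, and consider the inequalities
$$|M_t|+\delta_t\le\lambda\Big(\frac A\omega+\omega t\Big),\qquad|M_t-M_{t'}|\le\lambda\,(1+\omega|t-t'|),\qquad t,t'\le\sigma.\tag{13}$$
For the first, apply the first bound of (12) at the times $2^kA\omega^{-2}$, and apply (10) on consecutive intervals of length $\omega^{-2}$. Summing shows that it fails with probability at most $C'/A$. For the second, apply the second bound of (12) on $O(\omega)$ intervals of length $1/\omega$. It fails with probability at most $C'/\omega$.

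Assume (13). For $|m|\le5$, set $Y^m=\eta\bar x-m\bar z=\bar z(\bar s-m)$. An increment of $Y^m$ equals $\eta\omega\int v$, up to six times the norm of the increment of $M$. Let $t_1$ be the first time that $\bar s\in[1.9,3.1]$. The jumps of $\bar s$ are $O(\omega^{-1/2})$, so before $t_1$ it stays on one side of this interval, say the lower side. Since $Y_0^{-5}\ge A/(110\,\omega)$, every particle satisfies, up to time $t_1\wedge\sigma$,
$$z_i(s_i+5)\ge Y_t^{-5}-6\delta_t\ge\frac A{200\,\omega}+\frac12\eta v_0\,\omega t.$$
For $A>400$, no particle has $\omega(5-|s|)\le2$ during this period, and $t_1\wedge\sigma\le C'/\omega$. The upper side is treated in the same way with $-Y^5$.

After $t_1$, it holds that $1<\bar s<4$. Indeed, suppose that $\bar s_t\le1$, and let $t'$ be the supremum of the earlier times at which $\bar s\ge1.9$. Then $Y^{3/2}_{t'}\ge0$, and $v\ge v_0$ on $(t',t]$. So (13) gives $Y_t^{3/2}\ge-6\lambda$, whereas $\bar s_t\le1$ gives $Y_t^{3/2}\le-1/256$, a contradiction. The bound $\bar s<4$ follows in the same way from $Y^{7/2}$.

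Therefore (d) has probability at most $C'(1/A+1/\omega)\le0.05$.

▶ *Vertical motion.* Before $\sigma$, the indicator in (11) vanishes for $t\ge\omega^{-1/2}$. By (9), (10) and (11),
$$\mathbb E\int_0^\sigma|\mathcal L\hat Z|\,dt\le CT(\eta+\sqrt\varepsilon)+C'\omega^{-1/2}\le\frac1{200}.$$
Since $0<\hat Z<1$ and $\mathbb E\hat Z_\sigma\le1/7+1/100$, the probability of (b) is at most $0.18$. Dynkin's formula for $\hat Z^2$ gives $\mathbb E\sigma\le2N$, so the probability of (c) is at most $0.02$. The three bounds add up to $1/4$. □

**Corollary 1.** *With the parameters of Proposition 2, there is $B_0<\infty$ such that the following holds for small $h$. Start the system in $D$ from a ready configuration in which every particle has $H_h\le h$. With probability at least $0.7$, all its heights get below $1/64$ before any particle leaves $O$, and before the time or the reach equals $B_0$.*

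*Proof.* The number of jumps of the soft system up to time $T$ is dominated by a Poisson variable. Its reach is therefore tight, uniformly in the initial configuration. So, for $B_0$ large, the stated event has probability at least $0.74$ for the soft system.

If the corollary failed along a sequence $h\downarrow0$, translate in $y$ and extract initial configurations that converge to a ready one. The event is a union over $k$ of open conditions on the Brownian pieces, jump times and labels up to the $k$-th jump. Theorem 6 (ii) and the portmanteau theorem give a contradiction. □

## 7 Proof of Proposition 1

It remains to bring an arbitrary configuration to a ready one, at a small cost in time and reach. The parameters $\eta,\varepsilon,A$ are now fixed. Constants may depend on them, but not on $\omega$ or $h$. All statements hold for $\omega$ large and then $h$ small. Set $\kappa=\frac18\inf_Q(1/V)$, which is of order $\omega^{-2}$.

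**Lemma 2.** *On $D\cap Q$, it holds that $u\le C\omega^{-2}$ and $\Delta u\ge-C$. Where in addition $u\le3\kappa$, it holds that $|\nabla u|\ge c/\omega$ almost everywhere.*

*Proof.* The derivatives of $\Phi$ of order $j\le2$ are $O(\omega^{j-2})$ on $Q$. With (5), this gives the first two bounds. If $\omega(5-|s|)\le1/2$, then
$$\partial_zu=\partial_z\Phi\ge\frac{\omega|s|}{zV}\ge\frac c\omega.$$
Otherwise $\Phi\ge4\kappa$, so that $u\le3\kappa$ implies $H_h\ge\kappa$. With $\rho=|\xi-\xi_0|/\ell$, this forces $\rho\vee\rho_h\le\exp(1-2\pi\kappa/\ell^2)$. Then
$$|\nabla H_h|=\frac\ell{2\pi(\rho\vee\rho_h)}$$
tends to infinity uniformly as $h\downarrow0$, because $\ell\le Ch$. □

The first phase waits until some particle gets away from the boundary. *Mark* the particles with height above $1/80$, and let a jumping particle adopt the mark, or the absence of mark, of its target. Set
$$U=\{0<u<3\kappa,\ 1/100<z<1/4\}.$$
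The *waiting phase* ends when the system dies out, when no marked particle remains, or when a marked particle is in $D\setminus U$.

**Lemma 3.** *From any configuration, the waiting phase has expected duration at most $C/\omega^2$ and expected reach at most $C/\omega$.*

*Proof.* Let $\sigma$ be the duration, and assume that $\sigma>0$. Set $b=(e^{C_1\omega^2u}-1)/\omega$. By Lemma 2, for $C_1$ large,
$$0\le b\le C/\omega,\qquad\Delta b\ge0,\qquad|\nabla b|\ge1\qquad\text{on }U.$$
Also $b=0$ on $\partial D$. The sum of $b^2$ over the marked particles has nonnegative jumps, has drift at least $2$, and is at most $C/\omega^2$. Hence $\mathbb E\sigma\le C/\omega^2$.

Let $\mathcal B_t$ be the sum of $b$ over the marked particles. It is a submartingale between jumps. At the jump time $T_k$ it increases on average by $\mathcal B_{T_k-}/n$, whichever particle jumps. Since $\mathcal B\le C/\omega$,
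$$\mathbb E\sum_{k\ge0}\mathcal B_{(T_{k+1}\wedge\sigma)-}\,1_{\{T_k<\sigma\}}\le C/\omega.\tag{14}$$

Next, let $W$ be a Brownian motion from a point of $U$, with exit time $e$ from $U$. The following form of Burkholder's weak-type inequality [6] holds:
$$\sqrt t\ \mathbb P[e>t]\le2\,\mathbb E\,b(W_{t\wedge e}).\tag{15}$$
This is clear if $b(W_0)\ge\sqrt t$. Otherwise, let $e'$ be the time at which $b(W_{\cdot\wedge e})$ reaches $\sqrt t$. Doob's inequality gives $\sqrt t\,\mathbb P[e'\le t]\le\mathbb E\,b(W_{t\wedge e})$. Since $\Delta b^2\ge2$,
$$t\,\mathbb P[e\wedge e'>t]\le\mathbb E\,b^2(W_{t\wedge e\wedge e'})\le\sqrt t\ \mathbb E\,b(W_{t\wedge e}),$$
and (15) follows.

Now condition on the past at a time $T_k<\sigma$, and continue the particles as free Brownian motions. Let $e_j$ be the time that particle $j$ takes to leave $U$ if it is marked, and to leave $D$ otherwise. These times are independent, and $T_{k+1}\wedge\sigma-T_k=\min_je_j$. If $T_{k+1}<\sigma$, then some marked particle $i$ survives, so that $e_i>\min_{j\ne i}e_j$. Apply (15) to this particle, at the independent time $t=\min_{j\ne i}e_j$, and sum over the marked $i$. This gives
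$$\mathbb E\big[\sqrt{T_{k+1}-T_k};\ T_{k+1}<\sigma\big]\le2\,\mathbb E\big[\mathcal B_{(T_{k+1}\wedge\sigma)-};\ T_k<\sigma\big].$$
The last interval, if there is one, contributes at most $\sqrt\sigma$ to the sum in (1). The bound on the reach now follows from (1) and (14). □

The second phase gathers the system around the particle so obtained.

**Lemma 4.** *There is a time $t_0$ of order $\omega^{-2}$ with the following property. Suppose that all heights are at most $0.13$, and that some particle has $u\ge3\kappa$ and $z\ge1/100$. With probability at least $c$, there are exactly $n$ jumps up to time $2t_0$, and the configuration at that time is ready, with $H_h\le h$ for every particle.*

*Proof.* Two estimates for a single Brownian motion $W$, started from a point $p$, are needed.

▶ *Survival.* Suppose that $1/110\le z\le1/4$ and $u(p)\ge j\kappa$, where $j\in\{1,2,3\}$. Then, with probability at least $c$,
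$$u(W_t)>(j-1)\kappa\quad\text{and}\quad|W_t-p|<\frac1{6\omega}\qquad\text{for all }t\le t_0.\tag{16}$$
To see this, stop $W$ at time $t_0$ or when one of these conditions fails. By Lemma 2, the stopped value of $u-(j-1)\kappa$ is at most $C\omega^{-2}$ and has expectation at least $\kappa-Ct_0$. It vanishes if the first condition fails. The probability that the second condition fails tends to zero with $\omega^2t_0$. So (16) holds once $\omega^2t_0$ is fixed at a small enough value.

▶ *Killing.* From any $p\in D$ with $z\le1/2$, the probability of leaving $D$ by time $t_0$ is at least $c$. By the dilation invariance of $D$, it is enough to consider $1/16\le z\le1/2$.

For a large constant $C_2$, the ball of radius $2/\omega$ about $p+C_2e_z/\omega$ lies in $O$. By (4), with probability at least $c$, the point $W_{t_0/2}$ is within $1/\omega$ of the centre of this ball and has $H_h\le h$. From such a point, the soft particle is killed inside the ball within time $t_0/2$ with probability at least $c$, because $Vt_0\ge c$. By Theorem 6 (i) and compactness, the same bound holds for the exit from $D$, uniformly in the point and with a smaller $c$.

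▶ *Gathering.* Let particle $1$ be the particle in the statement. Require it to satisfy (16) with $j=3$. Require each other particle $i$ to hit $\partial D$ by time $t_0$, to draw the label $1$, and then to satisfy (16) with $j=2$ from its new position. Given $W^1$, these requirements involve independent data $W^i$ and labels, and each has probability at least $c$. When they all hold, exactly $n$ jumps occur up to time $t_0$. At that time every particle has $u>\kappa$, and is within $1/(3\omega)$ of the initial position of particle $1$.

During $[t_0,2t_0]$, require each path to be the sum of a path satisfying (16) with $j=1$ and of a linear upward shift of total size $A/\omega$. Such paths stay in $D$, since $D$ is an epigraph. The shift has Cameron–Martin energy of order $A^2/(\omega^2t_0)$, which is independent of $\omega$. So this requirement also has probability at least $c$. The final configuration is ready. By (4), the probability that one of its particles has $H_h>h$ tends to zero with $h$. □

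*Proof of Proposition 1.* Take the domain (6), which has the required form by Lemma 1. Define a *gathering phase* to last until time $2t_0$ or until the $N$-th jump, whichever comes first. By (1), its expected reach is at most $C/\omega$.

Perform up to $m$ rounds, each made of a waiting phase followed by a gathering phase. Stop favourably as soon as the system dies out, or has all its heights at most $1/64$, or is in a ready configuration with $H_h\le h$ for every particle. Give up if the sum of the reaches of the phases exceeds $10^{-3}$, or if the total time exceeds $1$. By Lemma 3, the probability of giving up is at most $Cm/\omega$.

Unless the procedure is given up, all heights remain below $0.13$, and marked particles remain above height $1/100$. If a waiting phase ends with no marked particle, then all heights are at most $1/80+10^{-3}<1/64$, which is a favourable stop. If it ends with a marked particle in $D\setminus U$, that particle has $u\ge3\kappa$, and Lemma 4 applies. A favourable stop therefore has probability at least
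$$1-(1-c)^m-Cm/\omega.$$
This exceeds $0.96$ when $m$, and then $\omega$, are large.

If the favourable stop is a ready configuration, apply Corollary 1 and the strong Markov property. Since $0.96\times0.7>2/3$, the proposition holds with $B=B_0+2$. □

## A Proof of Theorem 5

▶ *Correctors.* Let $\mathcal A$ be the Banach space of functions $u_0+\sum_i\phi_iu_i$, where the $u_i$ are periodic on $\mathbb R^N$ with absolutely summable Fourier coefficients. The operator $J$ is bounded on $\mathcal A$, with norm at most $CR$.

Write $e_{\mathbf k}=e^{\mathrm i\mathbf k\cdot\phi}$. Define a bounded operator $G$ by
$$Ge_{\mathbf k}=\frac{e_{\mathbf k}}{|\mathbf k|^2},\qquad G(\phi_ie_{\mathbf k})=\frac{\phi_ie_{\mathbf k}}{|\mathbf k|^2}+\frac{2\mathrm ik_ie_{\mathbf k}}{|\mathbf k|^4}\qquad(\mathbf k\ne0),$$
and by $G=0$ on affine functions. Then $-\Delta G=I-P$, where $P$ extracts the affine part. Let $\Pi$ extract the constant term. With $\bar\phi=\frac1N\sum\phi_i$, set
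$$F=\sum_{j\ge0}(\varepsilon GJ)^j\bar\phi=\sum_i\pi_i\phi_i+\chi .$$
The series converges for small $\varepsilon$. Since $G$ gains two derivatives and $J$ is linear in $r$, the stated bounds on $\pi_i-1/N$ and $\chi$ hold.

The subspace $\{\sum_{i\ge1}u_i=0\}$ contains $J\bar\phi$ and is preserved by $G$ and $J$. Hence $\sum\pi_i=1$. Also
$$(\Delta+\varepsilon J)F=\varepsilon PJF.$$
The right side is a symmetric affine function in that subspace, so it is a constant $v$. This is the first identity in (2). In particular, the periodic coefficient of each $\phi_i$ in $(\Delta+\varepsilon J)F$ vanishes. It equals the coefficient of $z_i$ in the second identity, which follows.

Write $J=\sum_q\hat r_qJ_q$. For a word $\mathbf q=q_1\cdots q_j$, set $\Lambda_{\mathbf q}=\Pi J_{q_j}G\cdots J_{q_1}G$, with $\Lambda_\emptyset=\Pi$. Then
$$v=\sum_{j\ge0}\varepsilon^{j+1}\sum_{a,q_1,\dots,q_j}\hat r_a\hat r_{q_1}\cdots\hat r_{q_j}\ \Lambda_{q_1\cdots q_j}J_a\bar\phi.\tag{17}$$

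▶ *Which terms contribute.* A term of (17) vanishes unless its frequencies sum to zero. The reflection $\phi\mapsto-\phi$ shows that $\Lambda_{\mathbf q}J_a\bar\phi$ changes sign when all the frequencies do. Terms whose multiset of frequencies is symmetric under negation therefore cancel.

Consider at most four of the allowed frequencies, with sum zero. Reduction modulo $8$, and then modulo $64$, shows that those in each band $\{\pm8^k,\pm2\cdot8^k\}$ sum to zero separately. So the only nonsymmetric multisets are $\pm8^k\{1,1,-2\}$, with or without an additional $0$. Since $J_0\bar\phi=0$, the frequency $a$ is nonzero.

▶ *Rules of computation.* Use the symbols
$$(k,l,\dots)=e^{\mathrm i(k\phi_1+l\phi_2+\cdots)},\qquad(k|l,\dots)=\frac{\phi_1}{2\mathrm i}\,(k,l,\dots).$$
Each $\Lambda_{\mathbf q}$ is invariant under permutations of the variables. Up to such permutations,
$$\begin{aligned}J_a\bar\phi&=2\mathrm in\,[(0|a)-(a|)],\\ J_q(k)&=n\,[(k,q)-(k+q)],\\ J_q(k,l)&=2(k+l,q)+2(n-1)(k,l,q)-n(k+q,l)-n(k,l+q).\end{aligned}$$
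The last two rules also hold with a bar after the first entry of every symbol. For $\mathbf k=(k,l,\dots)\ne0$, the definition of $G$ gives
$$\begin{aligned}|\mathbf k|^2\Lambda_{q\mathbf q}(k,l,\dots)&=\Lambda_{\mathbf q}J_q(k,l,\dots),\\ |\mathbf k|^2\Lambda_{q\mathbf q}(k|l,\dots)&=k\,\Lambda_{q\mathbf q}(k,l,\dots)+\Lambda_{\mathbf q}J_q(k|l,\dots).\end{aligned}$$
For $\mathbf k=0$, both values of $\Lambda_{q\mathbf q}$ are zero.

Fix nonzero $a,b,c$ with $a+b+c=0$. Up to permutations and omission of unused variables, the only nonzero values of $\Lambda_0$ and $\Lambda_c$ are
$$\Lambda_0(k,-k)=\frac1{k^2},\quad\Lambda_0(k|-k)=\frac1{2k^3},\quad\Lambda_c(-c)=-\frac n{c^2},\quad\Lambda_c(-c|)=\frac n{c^3}.$$

For words of two letters, set $\Lambda'=\Lambda_{0c}+\Lambda_{c0}$ and $S=a^2+b^2$. The rules give
$$\Lambda_{bc}(a|)=\frac{n^2}{a^3c^2}-\frac{n^2}{a^2c^3},\qquad\Lambda_{bc}(0|a)=0,$$
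$$\Lambda'(-c)=\frac n{c^4},\qquad\Lambda'(-c|)=-\frac{3n}{2c^5},\qquad\Lambda'(0|-c)=\frac{3n-2}{2c^5},$$
$$\Lambda'(a,b)=-\frac{2(n-1)}{c^2S}-\frac n{a^2b^2},\qquad S\,\Lambda'(a|b)=a\,\Lambda'(a,b)+\frac{2n-1}{c^3}+\frac n2\Big(\frac1{b^3}-\frac1{a^3}\Big).$$
Moreover $\Lambda'(0|a,b)=0$, since $J_0(0|a,b)$ contains no symbol $(-c|)$ and $J_c(0|a,b)$ contains no symbol $(k|-k)$.

For words of three letters, set
$$E_{abc}=(\Lambda_{0bc}+\Lambda_{b0c}+\Lambda_{bc0})\,[(0|a)-(a|)].$$
One more application of the rules gives
$$a^2E_{abc}=2\Lambda_{bc}(a|)+(2-n)\Lambda'(a|b)-n\Lambda'(b|a)-\frac{n(3n-1)}{c^5}-\frac na\Big[\Lambda'(a,b)-\frac n{c^4}\Big].$$
The three orderings of $\{1,1,-2\}$ give the following values.

| $(a,b,c)$ | $(1,1,-2)$ | $(1,-2,1)$ | $(-2,1,1)$ |
|---|---|---|---|
| $\Lambda_{bc}(a\vert)$ | $3n^2/8$ | $0$ | $-3n^2/8$ |
| $\Lambda'(a,b)$ | $(1-5n)/4$ | $(8-13n)/20$ | $(8-13n)/20$ |
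| $\Lambda'(a\vert b)$ | $(3-12n)/16$ | $(63n-48)/400$ | $(309n-144)/400$ |
| $\Lambda'(b\vert a)$ | $(3-12n)/16$ | $(309n-144)/400$ | $(63n-48)/400$ |
| $800\,E_{abc}$ | $2925n^2-1725n+300$ | $-1824n^2+1116n-192$ | $-1101n^2+645n-144$ |

The values of $\Lambda_{bc}(a|)$ sum to zero, so (17) has no term of order $\varepsilon^3$. The last row gives $\sum E_{abc}=9(n-1)/200$. The contribution of the band $k=0$ to the coefficient of $\varepsilon^4$ is therefore
$$2\mathrm in\cdot\frac{9(n-1)}{200}\,\hat r_0\big(\hat r_1^2\hat r_{-2}-\hat r_{-1}^2\hat r_2\big)=\frac9{50}\,n(n-1)\,\hat r_0\,\mathrm{Im}(\hat r_{-1}^2\hat r_2).$$
Since $E_{abc}$ is homogeneous of degree $-7$, band $k$ carries the extra factor $8^{-7k}$. The rest of the series (17) is $O(\varepsilon^5)$, which proves (3). □

## B Proof of Theorem 6

▶ *Proof of (i).* Let $W^h$ be the Brownian motion from $p_h$, and let $\tau_h$ be its exit time from $\tilde D_h$. By (5),
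$$H_h(W^h_{t\wedge\tau_h})-H_h(p_h)-\int_0^{t\wedge\tau_h}(\theta_h-\nu_h)(W^h)\,dt'\tag{18}$$
is a local martingale started from zero. Its first term is bounded. It equals $1/V(W^h_{\tau_h})$ on $\{\tau_h\le t\}$, and by (4) it tends to zero in probability on $\{\tau_h>t\}$.

The function $\theta_h-1$ is bounded and has mean zero on each square, so it tends to zero weak-$*$ in $L^\infty(\mathbb R^2)$. Expanding the square with Gaussian densities shows that $\int_0^t(\theta_h-1)(W^h)\,dt'\to0$ in $\mathbb L^2$. These integrals are uniformly Lipschitz in $t$, so the convergence is locally uniform in $t$.

On a cap, $H_h\ge\ell^2h^{-4}\ge x^2/(64h^2)$. The caps that meet $\tilde D_h$ therefore belong to squares contained in a slab $\{|x|\le Ch\}$. Apply Itô's formula to the part of $H_h$ carried by these squares, which is nonnegative. This gives
$$\mathbb E\int_0^{t\wedge\tau_h}\nu_h(W^h)\,dt'\le H_h(p_h)+C\,\mathbb E\int_0^t1_{\{|x|\le Ch\}}(W^h)\,dt'\longrightarrow0 .$$
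Hence (18) is a martingale, and it differs by $o(1)$ in $\mathbb L^1$ from
$$\frac{1_{\{\tau_h\le t\}}}{V(W^h_{\tau_h})}-t\wedge\tau_h .$$

Let $(W,\tau)$ be a subsequential limit in law of $(W^h,\tau_h)$, with $\tau\in[0,\infty]$. Let $\mathcal G$ be the right-continuous filtration generated by $W$ and by $1_{\{\tau\le\cdot\}}$. Pass to the limit at times that are not atoms of $\tau$. This shows that $W$ is a $\mathcal G$-Brownian motion, and that $1_{\{\tau\le t\}}/V(W_\tau)-t\wedge\tau$ is a $\mathcal G$-martingale with mean zero.

Thus $\tau>0$, and the compensator of $1_{\{\tau\le t\}}$ is $\int_0^{t\wedge\tau}V(W)\,dt'$. It follows that
$$\mathcal E_t=1_{\{\tau>t\}}\exp\int_0^tV(W)\,dt'$$
is a martingale. It has finite variation, so it is orthogonal to the continuous martingale $\mathbb E[\Psi(W)\mid\mathcal G_t]$, for any bounded functional $\Psi$. Hence $\mathbb E[\Psi(W)\mathcal E_t]=\mathbb E[\Psi(W)]$, that is,
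$$\mathbb P[\tau>t\mid W]=\exp\Big(-\int_0^tV(W)\,dt'\Big).$$
This identifies the limit.

▶ *Proof of (ii).* Apply (i) to $N$ independent particles. The limiting killing times are positive, finite and distinct. So the first jump time, the labels and the configuration after the jump converge jointly in law with the paths.

For $j\ne i$, the exit time of particle $i$ is independent of the path of particle $j$, and is tight in $(0,\infty)$. By (4), the value of $H_h$ at the position of particle $j$ at that time tends to zero in probability. The configuration after the first jump therefore satisfies the hypothesis of (i), in a Skorokhod representation. The result follows by the strong Markov property and induction on $k$. □

## References

1. J. R. Baxter, R. V. Chacon, and N. C. Jain. Weak limits of stopped diffusions. *Transactions of the American Mathematical Society*, 293:767–792, 1986.
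2. M. Bieniek, K. Burdzy, and S. Finch. Non-extinction of a Fleming–Viot particle model. *Probability Theory and Related Fields*, 153:293–332, 2012.
3. M. Bieniek, K. Burdzy, and S. Pal. Extinction of Fleming–Viot-type particle systems with strong drift. *Electronic Journal of Probability*, 17, no. 11, 2012.
4. K. Burdzy and J. Engländer. The spine of the Fleming–Viot process driven by Brownian motion. arXiv:2112.01720.
5. K. Burdzy, R. Hołyst, and P. March. A Fleming–Viot particle representation of the Dirichlet Laplacian. *Communications in Mathematical Physics*, 214:679–703, 2000.
6. D. L. Burkholder. Distribution function inequalities for martingales. *The Annals of Probability*, 1:19–42, 1973.
7. D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, pages 45–93. Birkhäuser, Boston, 1997.
8. M. Kwaśnicki. Fleming–Viot couples live forever. arXiv:2307.04143.
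9. F. LeGland and N. Oudjane. A sequential particle algorithm that keeps the particle system alive. In H. A. P. Blom and J. Lygeros, editors, *Stochastic Hybrid Systems*, LNCIS 337, pages 351–389. Springer, 2006.
10. Y. Lin and T. Lu. Branching explosion of Brownian Fleming–Viot systems. arXiv:2610.18802, 2026.
11. Y. Lin and T. Lu. Ancestral circulation beyond two Fleming–Viot particles. arXiv:2610.12589, 2026.
12. J.-U. Löbus. A stationary Fleming–Viot type Brownian particle system. *Mathematische Zeitschrift*, 263:541–581, 2009.
13. W. Oçafrain and D. Villemonais. Non-failable approximation method for conditioned distributions. arXiv:1606.08978.
14. G. C. Papanicolaou, D. Stroock, and S. R. S. Varadhan. Martingale approach to some limit theorems. In *Papers from the Duke Turbulence Conference*. Duke University, 1977.
15. J. Rauch and M. Taylor. Potential and scattering theory on wildly perturbed domains. *Journal of Functional Analysis*, 18:27–59, 1975.
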